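# Minimal Graph Estimation of Alpha-Divergence, and the Minimax Rate When Only the Log-Likelihood Ratio Is Smooth

Claude

*Autonomous unpublished manuscript*

## Abstract

Indexing an image database by alpha-divergence requires an estimate of the divergence between two unknown feature distributions. We study this problem given $n$ samples from each of two distributions on $[0,1]^d$ whose log-likelihood ratio lies in a Hölder ball of order $s>0$. The distributions are otherwise arbitrary, and may be rough, vanishing or singular. We prove that the minimax root mean square error is of exact order

$$n^{-1/2}+(n\ln n)^{-2s/d}$$

for the alpha-divergence with $0<\alpha<1$, for the Kullback-Leibler divergence, and for the Chernoff exponent. The parametric rate is therefore attainable if and only if $s\ge d/4$.

The main tool is a greedy minimal hypergraph whose edges annihilate polynomials of a chosen degree $q$. For $0<\alpha<1$ it gives a direct estimator, with no bandwidth, which converges at rate $n^{-1/2}+n^{-2s/d}$ for all $s\le q+1$. A subsampled version is asymptotically efficient when $d/4<s\le q+1$. The logarithmic gain for $s<d/4$ comes from a second estimator which uses the value of $s$. For $q=0$ the direct estimator can be computed from minimal spanning trees. It is consistent for every pair of distributions on $\mathbf R^d$, which answers a question of Hero, Ma and Michel.

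## 1 Indexing with Unknown Feature Distributions

A query image is to be compared with $K$ stored images, each represented by a set of feature vectors. Hero, Ma and Michel [1] proposed to order the stored images by the $\alpha$-divergence between their feature distributions and that of the query, because this divergence governs the exponent of the Bayes error. They argued that estimators built from minimal graphs, such as the minimal spanning tree (MST), should have an advantage when the feature densities are not smooth. They left open whether a minimal graph can consistently estimate the divergence of two unknown distributions, and worked instead with a surrogate, the $\alpha$-Jensen difference.

Three questions arise from their proposal:

1. Can minimal graphs estimate the $\alpha$-divergence itself?
2. Can they do so accurately when the feature distributions have no smoothness?
3. What is the best accuracy that any method can reach in that situation?

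Some assumption is needed for the last two questions. We place it on the likelihood ratio alone, so the two distributions may share any irregular structure, including holes, atoms and concentration on surfaces.

Proposition 1 answers the first question with no assumption on the distributions. Propositions 2 and 3 answer the second. Our main result, Proposition 4, answers the third for every smoothness and dimension. All rates are for equal sample sizes and a log-likelihood ratio in a Hölder ball, which in particular is bounded.

## 2 Statistical Framework

We observe two independent i.i.d. samples $Z_0^{(1)},\dots,Z_0^{(n)}\sim P_0$ and $Z_1^{(1)},\dots,Z_1^{(n)}\sim P_1$ in $\mathbf R^d$. Let $f_0,f_1$ be densities with respect to any common dominating measure.

### 2.1 Divergence Measures

For $0<\alpha<1$ the affinity and the $\alpha$-divergence are

$$I_\alpha=\int f_1^\alpha f_0^{1-\alpha},\qquad D_\alpha=\frac{\ln I_\alpha}{\alpha-1}.$$

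The Kullback-Leibler (KL) divergence is $D_1=\int f_1\ln(f_1/f_0)$. The Chernoff exponent is $D_*=-\ln\inf_{0<\alpha<1}I_\alpha$.

### 2.2 The Smoothness Class

For a function $g$ on $[0,1]^d$ and $s>0$, put $p=\lceil s\rceil-1$ and

$$\|g\|_s=\max_{|j|\le p}\sup_z|\partial^jg(z)|+\max_{|j|=p}\sup_{z\ne z'}\frac{|\partial^jg(z)-\partial^jg(z')|}{|z-z'|^{s-p}}.$$

Let $\mathcal F(s,L)$ be the set of pairs of Borel probability measures on $[0,1]^d$ such that

$$dP_1=r\,dP_0\quad\text{for some } r \text{ with }\|\ln r\|_s\le L. \tag{1}$$

No Lebesgue density is assumed. On this class $e^{-L}\le I_\alpha\le1$.

Features often occupy a set of low dimension. We say that the pair has *dimension at most $d'$*, where $d'>0$, if for every $\epsilon\le1$ its support can be covered by $C_0\epsilon^{-d'}$ sets of diameter at most $\epsilon$. One may always take $d'=d$.

We write $|\cdot|$ for Euclidean length and $\|X\|=(EX^2)^{1/2}$ for a random variable $X$. Constants $c,C$ may depend on $s,L,d,d',C_0$ and on the order $q$ introduced below.

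## 3 $\alpha$-Divergence as an Average over Mixtures

Fix $\beta\in(0,1)$ and write $b=\beta(1-\beta)$. A *labeled pair* $(Z,Y)$ is obtained by drawing $Y\sim\mathrm{Bernoulli}(\beta)$ and then $Z\sim P_Y$. Put

$$\eta(z)=P(Y=1\mid Z=z),\qquad G(\beta)=\int\frac{f_0f_1}{\beta f_1+(1-\beta)f_0},$$

with $0/0=0$. Then

$$bG(\beta)=E[\eta(Z)(1-\eta(Z))]=b-E(\eta(Z)-\beta)^2. \tag{2}$$

This integral determines the limit of the number of edges joining the two samples in the MST [2, 3] or the minimal matching [4, 5] of their union.

Let $\pi_\alpha$ be the Beta$(1-\alpha,\alpha)$ law, whose density is $\pi^{-1}\sin(\pi\alpha)\beta^{-\alpha}(1-\beta)^{\alpha-1}$. The substitution $u=\beta x/(\beta x+(1-\beta)y)$ gives

$$x^\alpha y^{1-\alpha}=\int_0^1\frac{xy}{\beta x+(1-\beta)y}\,\pi_\alpha(d\beta). \tag{3}$$

Consequently

$$I_\alpha=\int G\,d\pi_\alpha,\qquad D_1=\int_0^1\frac{1-G(\beta)}{\beta}\,d\beta. \tag{4}$$

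We need the second formula only under (1). There it follows by integrating

$$\frac{1-G(\beta)}{\beta}=\int \frac{r(r-1)}{1+\beta(r-1)}\,dP_0$$

over $\beta$. These representations are classical in the theory of operator convex functions, and Bach [6] has used them for relative density estimation. They reduce our problem to a family of expected conditional variances.

Under (1),

$$\eta-\beta=b\,\frac{r-1}{1-\beta+\beta r}.$$

The fraction is a smooth function of $\ln r$ whose derivatives on $[-L,L]$ are bounded uniformly in $\beta$. Together with (2), this gives

$$\|\eta-\beta\|_s\le Cb,\qquad \eta(1-\eta)\le Cb,\qquad 0\le1-G(\beta)\le Cb. \tag{5}$$

## 4 Divergence Estimation

Most rates for divergence estimation assume that both densities are regular. Nearest neighbor estimators of $D_\alpha$ were analyzed under such conditions in [7, 8]. For $s$-smooth densities bounded away from zero, Krishnamurthy *et al.* [9] obtained the parametric rate above $s=d/4$, and the lower bound $n^{-4s/(4s+d)}$ below it. Berrett and Samworth [10] constructed efficient nearest neighbor estimators for smooth densities with unbounded support. Closest to our setting is the variational estimator of Nguyen, Wainwright and Jordan [11], which models the likelihood ratio directly. Its parametric rate requires $s>d/2$.

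The expected conditional variance has a separate literature. The exponent $2s/d$ for a rough design density appears in Robins *et al.* [12]. Cross-fitted estimators for design densities bounded above and below are studied in [13, 14]. We claim no priority for that functional under such a design. The construction below needs no condition on the design, since its bias bound holds for every configuration of points.

### 4.1 Minimal Graphs of Higher Order

Suppose points are matched in pairs and carry independent labels $Y_i$ with means $\eta_i$. The number of mixed pairs is $\sum_{\{i,j\}}(Y_i-Y_j)^2$, and its mean is

$$\sum_i\eta_i(1-\eta_i)+\sum_{\{i,j\}}(\eta_i-\eta_j)^2.$$

The bias is of second order because every vertex has the same weight. To exploit smoothness $s>1$ one needs higher differences, as in difference-based variance estimation [15]. The difficulty is to keep the vertex weights equal on an irregular point set. We do this by a Carathéodory-type elimination, taking the shortest edges first.

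Fix an integer $q\ge0$, and let $\nu=\binom{q+d}{d}$ be the dimension of the space of polynomials of degree at most $q$. Let $z_1,\dots,z_m\in\mathbf R^d$, $m\ge3$, with repetitions allowed.

**The greedy graph of order $q$.** Give each vertex a budget $c_i=1$, and call it active while $c_i>0$. As long as more than $\nu$ vertices are active, repeat the following steps.

1. Find the active vertex whose $\nu$-th nearest active neighbor is closest. This vertex and its $\nu$ nearest active neighbors form an edge $e$.
2. Choose a nonzero $v_e\in\mathbf R^m$, supported on $e$, with $\sum_iv_{e,i}\,p(z_i)=0$ for every polynomial $p$ of degree at most $q$. One exists because these are $\nu$ equations in $\nu+1$ unknowns.
3. Scale $v_e$ so that $v_{e,i}^2\le c_i$ for all $i\in e$, with equality for at least one $i\in e$. Replace each $c_i$ by $c_i-v_{e,i}^2$.

All choices follow a fixed measurable rule which ignores the labels. Using the final budgets, and indices modulo $m$, define a symmetric matrix $A$ by

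$$Q(y)=y^TAy=\sum_e(v_e\cdot y)^2+\sum_ic_i(y_i-y_{i+1})(y_i-y_{i+2}). \tag{6}$$

The last sum has at most $\nu$ nonzero terms. For $q=0$ and even $m$, the graph is the greedy matching and $Q(Y)$ counts its mixed pairs.

**The MST version for $q=0$.** Root an MST of the points and visit its vertices from the deepest upward. At each vertex, pair its unpaired children with one another. If one child remains, pair it with the vertex. Each pair $\{i,j\}$ is an edge $e$ with $v_e\cdot y=y_i-y_j$. Only the root can remain unpaired, in which case it keeps budget one. Define $Q$ by (6).

Everything proved below for $q=0$ applies to both versions.

**Lemma 1** *Let $N(\epsilon)$ be the least number of sets of diameter at most $\epsilon$ which cover $z_1,\dots,z_m$. Then:*

1. *$A_{ii}=1$ for all $i$, $A\mathbf 1=0$, and $\|A\|_{\rm op}\le\nu+5$.*
2. *There are at most $m$ edges, and at most $\nu N(\epsilon)$ of them have diameter greater than $2\epsilon$.*

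The proof is in Appendix A.

### 4.2 The Direct Estimator

Let $3\le m\le n$, and put each sample in random order. For $k=0,\dots,m$, pool the first $k$ points of sample 1 with the first $m-k$ points of sample 0. Shuffle the pooled points, build their graph, and let $Q_k$ be the value of (6) at their labels. We call the orderings and shuffles together a *draw*. Note that $Q_0=Q_m=0$.

Define

$$\tilde G_m(\beta)=\frac1{mb}\sum_{k=1}^{m-1}\binom mk\beta^k(1-\beta)^{m-k}Q_k.$$

Integrating against $\pi_\alpha$, and writing $\mathrm B$ for the beta function, gives the estimator

$$\tilde I_{\alpha,m}=\frac{\sin\pi\alpha}{\pi m}\sum_{k=1}^{m-1}\binom mk\,\mathrm B(k-\alpha,\;m-k+\alpha-1)\,Q_k. \tag{7}$$

The same graphs serve for every $\alpha$. The next three propositions are proved in Appendix B.

**Proposition 1** *For any Borel probability measures $P_0,P_1$ on $\mathbf R^d$, any $q\ge0$ and any $0<\alpha<1$,*

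$$\|\tilde I_{\alpha,n}-I_\alpha\|\to0.$$

*Hence $(\alpha-1)^{-1}\ln\max(\tilde I_{\alpha,n},1/n)$ converges in probability to $D_\alpha\in[0,\infty]$.*

Applied to the MST version, this gives the consistent minimal graph estimator asked for in [1].

**Proposition 2** *Let $0<s\le q+1$. For every pair in $\mathcal F(s,L)$ of dimension at most $d'$, and every $0<\alpha<1$,*

$$\|\tilde I_{\alpha,n}-I_\alpha\|\le C\big(n^{-1/2}+n^{-2s/d'}\big). \tag{8}$$

The estimator uses none of $s$, $L$ and $d'$. For fixed $\alpha$ the same rate follows for $D_\alpha$ in probability. It also holds in root mean square if $\tilde I_{\alpha,n}$ is first clipped to $[e^{-L},1]$.

**Proposition 3** *Under the assumptions of Proposition 2, suppose $s>d'/4$. Let $\bar I_\alpha$ be the average of $\tilde I_{\alpha,m}$ over $n$ independent draws, with $m=\lceil n/\ln n\rceil$. Then*

$$\bar I_\alpha=\frac1n\sum_{i=1}^n\Big[\alpha\,r(Z_1^{(i)})^{\alpha-1}+(1-\alpha)\,r(Z_0^{(i)})^\alpha\Big]+\Delta_n,\qquad\|\Delta_n\|=o(n^{-1/2}),$$

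*uniformly over the pairs considered. In particular, $\sqrt n(\bar I_\alpha-I_\alpha)$ is asymptotically centered normal with variance*

$$\alpha^2\,\mathrm{Var}_{P_1}(r^{\alpha-1})+(1-\alpha)^2\,\mathrm{Var}_{P_0}(r^\alpha).$$

After centering, the two summands are the usual efficient influence functions of $I_\alpha$; see [10]. For $\alpha=1/2$ the variance is $(1-I_{1/2}^2)/2$, so a confidence interval requires no further estimation when $P_0\ne P_1$.

### 4.3 Comparison with the Best Possible Estimator

**Proposition 4** *Let $s>0$, $L>0$ and $d\ge1$. Let $\Psi$ be $D_\alpha$ for a fixed $0<\alpha\le1$, or the Chernoff exponent $D_*$. Put*

$$\varepsilon_n=n^{-1/2}+(n\ln n)^{-2s/d}.$$

*There are positive constants $c,C$, depending only on $s,L,d,\Psi$, such that for all large $n$*

$$c\,\varepsilon_n\le\inf_{\hat\Psi}\ \sup_{\mathcal F(s,L)}\|\hat\Psi-\Psi\|\le C\,\varepsilon_n.$$

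For $0<\alpha<1$ and $s\le q+1$, the direct estimator is thus rate optimal when $s\ge d/4$. Otherwise it is within a factor $(\ln n)^{2s/d}$ of optimal.

For $s<d/4$ our lower bound is polynomially larger than the bound of [9] for smooth densities. The exponent is due to roughness, and persists when the densities are neither small nor large.

**Proposition 5** *In the setting of Proposition 4, restrict $\mathcal F(s,L)$ to pairs whose Lebesgue densities take values in $[1/2,2]$. For all large $n$, the minimax error is still at least $c\,n^{-2s/d}e^{-C\sqrt{\ln n}}$.*

The upper bound is proved in Appendix C and the lower bounds in Appendix D. Both use Chebyshev polynomials in the manner of Wu and Yang [16]. Related logarithmic effects occur for entropy [17] and for causal functionals with discrete covariates [18]. The product of two independently fitted residuals in Appendix C is the double cross-fitting device of [13].

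## 5 Application to Indexing

Suppose the query forms, with each of the $K$ stored images, a pair satisfying the assumptions of Proposition 2. Given $\delta\in(0,1)$, split every feature sample into $B=\lceil8\ln(K/\delta)\rceil$ groups of size $n'=\lfloor n/B\rfloor\ge3$. For each stored image, compute (7) in each group and take the median.

Let $\epsilon$ be the right side of (8) at $n'$. By Chebyshev's inequality, each group estimate is within $2\epsilon$ of its target with probability at least $3/4$. By Hoeffding's inequality, the median fails to be so with probability at most $e^{-B/8}\le\delta/K$.

Now sort the database by decreasing median. With probability at least $1-\delta$, every two images whose affinities with the query differ by more than $4\epsilon$ appear in their true $\alpha$-divergence order. When $s\ge d'/4$, this resolution is $O(\sqrt{B/n})$.

## 6 Conclusion

Minimal graphs can estimate the $\alpha$-divergence of two unknown distributions, and their accuracy requires smoothness only of the log-likelihood ratio. Under that assumption the minimax rate is $n^{-1/2}+(n\ln n)^{-2s/d}$. This gives a precise form to the suggestion in [1] that graph methods suit non-smooth feature distributions. We have not determined the rates for unbounded log-likelihood ratios or for samples of very different sizes.

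## Appendix A

Here we establish the deterministic properties of the graphs.

*Proof of Lemma 1*

The coefficient of $y_i^2$ in (6) is $\sum_ev_{e,i}^2+c_i=1$. Adding a constant to all coordinates of $y$ leaves every term unchanged, so $A\mathbf 1=0$. By the Cauchy-Schwarz inequality,

$$\sum_e(v_e\cdot y)^2\le(\nu+1)\sum_e\sum_iv_{e,i}^2y_i^2\le(\nu+1)|y|^2. \tag{9}$$

The last sum in (6) is at most $4|y|^2$ in absolute value. This proves part 1.

Each greedy step deactivates a vertex, so there are at most $m$ steps. Consider the first step whose edge has diameter greater than $2\epsilon$. At that time the $\nu$-th nearest active neighbor of every active vertex is at distance greater than $\epsilon$. Each covering set therefore contains at most $\nu$ active vertices. Hence at most $\nu N(\epsilon)$ steps remain, including this one.

In the MST version, the pairs are joined by edge-disjoint tree paths of one or two edges. A pair at distance greater than $2\epsilon$ uses a tree edge longer than $\epsilon$. By Kruskal's algorithm, the number of such tree edges is one less than the number of components of the graph joining points at distance at most $\epsilon$. That graph has at most $N(\epsilon)$ components. □

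From now on a function $g$ is identified with the vector $(g(z_i))_{i\le m}$.

**Lemma 2** *Suppose $s\le q+1$, the points lie in $[0,1]^d$, and $N(\epsilon)\le C_0\epsilon^{-d'}$ for $\epsilon\le1$. Put $\gamma=\min(2s/d',3/4)$. Then*

$$|Q(g)|+|Ag|^2\le C\|g\|_s^2\,m^{1-\gamma}.$$

*Proof*

Subtract from $g$ its Taylor polynomial of degree $\lceil s\rceil-1$ at a vertex of $e$. The vector $v_e$ annihilates this polynomial and has entries bounded by one, so

$$|v_e\cdot g|\le C\|g\|_s\,\mathrm{diam}(e)^s.$$

By Lemma 1, the $j$-th largest diameter is at most $Cj^{-1/d'}$. Thus

$$\sum_e(v_e\cdot g)^2\le C\|g\|_s^2\sum_{j\le m}j^{-2s/d'}\le C\|g\|_s^2m^{1-\gamma}.$$

The matrix $A_+=\sum_ev_ev_e^T$ is positive semidefinite, so (9) gives $|A_+g|^2\le(\nu+1)\,g^TA_+g$. The matrix $A-A_+$ has a bounded number of nonzero entries, all bounded. It contributes $O(\|g\|_s^2)$ to both estimates. □

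## Appendix B

Here we establish Propositions 1, 2 and 3.

Fix $\beta$, and let $k^*\sim\mathrm{Binomial}(m,\beta)$ be independent of the data and the draw. The shuffled pooled sample with index $k^*$ consists of $m$ i.i.d. labeled pairs $(Z_i,Y_i)$. Moreover,

$$mb\,\tilde G_m(\beta)=E[Q(Y)\mid\text{data, draw}]. \tag{10}$$

Put $\eta_i=\eta(Z_i)$ and $\xi_i=Y_i-\eta_i$. Since $A$ has unit diagonal,

$$Q(Y)=\sum_i\xi_i^2+Q(\eta)+2\xi^TA\eta+H,\qquad H=\sum_{i\ne j}A_{ij}\xi_i\xi_j. \tag{11}$$

By (2), the first term has mean $mbG(\beta)$. Given $Z=(Z_1,\dots,Z_m)$, the matrix $A$ is fixed and the $\xi_i$ are independent and centered, with variances $\sigma_i^2=\eta_i(1-\eta_i)$. Therefore

$$E[(\xi^TA\eta)^2\mid Z]=\sum_i\sigma_i^2(A\eta)_i^2,\qquad E[H^2\mid Z]=2\sum_{i\ne j}A_{ij}^2\sigma_i^2\sigma_j^2. \tag{12}$$

We will use the bound $\sum_{i,j}A_{ij}^2\le m\|A\|_{\rm op}^2$ and the fact that conditional expectation contracts $\|\cdot\|$.

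*Proof of Proposition 1*

The first term of (11) has variance at most $m$. By (12), the last two terms have norm $O(\sqrt m)$. We show that $\|Q(\eta)\|=o(m)$.

Let $g:\mathbf R^d\to[0,1]$ be Lipschitz. Since $v_e\cdot\mathbf 1=0$, Lemma 1 gives

$$|Q(g)|\le C_g\big(m\epsilon^2+N(\epsilon)\big).$$

Cover a large ball by finitely many sets of diameter $\epsilon$, and the points outside it by singletons. This shows that $EN(\epsilon)=o(m)$ for each $\epsilon$. Hence $E|Q(g)|=o(m)$. Also,

$$m^{-1}E|Q(\eta)-Q(g)|\le2\|A\|_{\rm op}\,\|\eta(Z_1)-g(Z_1)\|,$$

which can be made arbitrarily small by the choice of $g$. Thus $Q(\eta)/m\to0$ in mean. Being bounded, it also converges in mean square. By (10), $\|\tilde G_m(\beta)-G(\beta)\|\to0$.

Centering the labels gives $|Q_k|\le\|A\|_{\rm op}\,k(m-k)/m$. Since $E[k^*(m-k^*)]=m(m-1)b$, we have $|\tilde G_m|\le\nu+5$. The result follows from (4), Minkowski's inequality and dominated convergence. □

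For the rates, define $\bar G_m=E[\tilde G_m\mid\text{data}]$ and

$$G_n^*(\beta)=\frac1n\sum_{i=1}^n\left[\frac{1-\beta}{(1-\beta+\beta r)^2}(Z_1^{(i)})+\frac{\beta r^2}{(1-\beta+\beta r)^2}(Z_0^{(i)})\right].$$

**Lemma 3** *Under the assumptions of Proposition 2, with $\gamma$ as in Lemma 2, the following hold uniformly in $\beta$ and $3\le m\le n$:*

$$\|\tilde G_m-G\|\le C(m^{-\gamma}+m^{-1/2}), \tag{13}$$

$$\|\bar G_m-G_n^*\|\le C(b^{1/2}m^{-\gamma}+\sqrt m/n), \tag{14}$$

$$\|G_n^*-G\|\le Cb\,n^{-1/2}. \tag{15}$$

*Proof*

Apply Lemma 2 to $\eta-\beta$, using (5) and $A\mathbf 1=0$. Together with (12), it yields

$$\|Q(\eta)+2\xi^TA\eta\|\le Cb^{3/2}m^{1-\gamma},\qquad\|H\|\le Cb\sqrt m. \tag{16}$$

Suppose $\beta\le1/2$. Then

$$\sum_i\xi_i^2=k^*+\sum_i(\eta_i^2-2Y_i\eta_i).$$

The conditional expectation of $k^*$ in (10) is a constant. The other summands are i.i.d. and bounded by $Cb$. Thus $E[\sum_i\xi_i^2\mid\text{data, draw}]$ has standard deviation at most $Cb\sqrt m$. For $\beta>1/2$, exchange the labels. With (16), this proves (13).

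Given the data, each pooled point is uniform on sample 1 with probability $\beta$ and uniform on sample 0 otherwise. Hence

$$E\Big[\sum_i\xi_i^2\,\Big|\,\text{data}\Big]=mb\,G_n^*.$$

In particular, $EG_n^*=G$. Both functions in the definition of $G_n^*$ have oscillation at most $Cb$, which proves (15).

For (14) we need a better bound on $E[H\mid\text{data}]$. Order both samples at random and generate $n$ independent Bernoulli$(\beta)$ labels. Attach to the $i$-th label the $i$-th point of the corresponding sample. The resulting $n$ labeled pairs are i.i.d., and they are exchangeable given the data. Given the data, any $m$ of them have the law of the pooled sample in (10). Therefore

$$E[H\mid\text{data}]=E[U\mid\text{data}],$$

where $U$ averages $H$ over all ordered $m$-tuples of distinct pairs.

The conditional mean of $H$ given any single pair is zero. The Hoeffding decomposition [19] of its symmetrization thus has only components of order $j\ge2$. Passing to $U$ multiplies the variance at order $j$ by $\binom mj/\binom nj\le(m/n)^2$. Hence $\|U\|\le(m/n)\|H\|$, and (14) follows from (16). □

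*Proof of Propositions 2 and 3*

Proposition 2 follows by integrating (13), with $m=n$, against $\pi_\alpha$.

In Proposition 3 we have $\gamma>1/2$, so the right side of (14) is $o(n^{-1/2})$. Averaging over $n$ draws, in place of all draws, adds a mean square error of at most $\mathrm{Var}(\tilde I_{\alpha,m})/n$. By (13), this is $O(1/(mn))$.

Finally, differentiate (3) in $x$ and in $y$ at $(x,y)=(r,1)$. The two functions in $G_n^*$ are seen to integrate to $\alpha r^{\alpha-1}$ and $(1-\alpha)r^\alpha$. This gives the expansion, and the central limit theorem gives the limit law. □

## Appendix C

Here we establish the upper bound in Proposition 4. Auxiliary randomness is harmless, since conditioning on the data removes it without increasing the risk. For every $\beta$ we obtain $n$ i.i.d. labeled pairs from independent uniform variables $U_i$, by setting $Y_i=1\{U_i\le\beta\}$ and $Z_i=Z_{Y_i}^{(i)}$.

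### C.1 Gaining the Logarithm

**Lemma 4** *Let $\gamma=2s/d<\gamma'<1/2$. There is an estimator $\hat V$ such that, uniformly in $\beta$ and over $\mathcal F(s,L)$,*

$$\|\hat V-bG(\beta)\|\le C\big(b^2(n\ln n)^{-\gamma}+n^{-\gamma'}\big),$$

*where $C$ may also depend on $\gamma'$.*

*Proof*

We may assume that $n$ is large. Split the labeled pairs into four parts of size $N=\lfloor n/4\rfloor$. Put $h=\eta-\beta$ and

$$\delta=\tfrac14(\tfrac12-\gamma'),\qquad J=\lceil\delta\ln n\rceil,\qquad\tau=\lfloor N/(J+1)\rfloor,\qquad M=J^2\tau\asymp n\ln n.$$

Choose dyadic levels $l_0\le l_1$ with $k:=2^{dl_0}\asymp M^{1-\gamma}$ and $2^{dl_1}\asymp M$.

*Step 1: blocks of small mass.* Suppose a cube of level $l_0$ contains $N'$ points of the first part. Give each later observation in this cube an independent tag, uniform on $\{1,\dots,1+\lfloor kN'/N\rfloor\}$. A *block* is a cube together with one of its tags. There are at most $2k$ blocks.

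A block can have probability greater than $2/k$ only if its cube has probability $p>2/k$ and $N'<Np/2$. By the binomial Chernoff bound, this happens for some cube with probability at most $ke^{-N/(4k)}$. This decays faster than any power of $n$. We will clip the estimator to $[0,1]$, so we may discard this event and condition on the first part.

Write $x=(z,\text{tag})$, and let $\mu$ be the law of a tagged point. The regression function of $Y-\beta$ is still $h$.

*Step 2: a feature map.* Define a vector $\phi(x)$ with one coordinate for each choice of:

- a block;
- a dyadic subcube $S$ of its cube, of level $l\in[l_0,l_1]$;
- a monomial of degree at most $\lceil s\rceil-1$, in the coordinates which map $S$ onto $[0,1]^d$.

This coordinate equals $\sqrt{a_l}$ times the monomial if $x$ is in the block and $z\in S$, and equals zero otherwise. Take $a_{l_0}=a$, and $a_l=a(l_1-l+1)^{-2}$ for $l>l_0$. Choose the constant $a>0$ so that $|\phi(x)|^2\le1/2$.

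Consider the Taylor polynomials of $h$ at the centers of a level $l$ cube and of its parent. By (5), they differ on that cube by at most $Cb2^{-sl}$. By equivalence of norms on polynomials, the rescaled coefficients of the difference obey the same bound. Telescoping over the levels gives

$$h=\theta^*\cdot\phi+e,\qquad\sup|e|\le CbM^{-\gamma/2}. \tag{17}$$

Since $d>2s$, the part of $\theta^*$ belonging to any one block has squared length at most

$$Cb^2\Big(1+\sum_{l_0<l\le l_1}2^{d(l-l_0)}2^{-2sl}(l_1-l+1)^2\Big)\le Cb^2\Big(1+\frac{M^{1-\gamma}}k\Big)\le Cb^2. \tag{18}$$

In particular, $|\theta^*|^2\le Cb^2M^{1-\gamma}$.

*Step 3: a stable recursion.* On the second part $(X_u,Y_u)_{u\le N}$, run the least mean squares recursion

$$\theta_0=0,\qquad\theta_u=\theta_{u-1}+\big(Y_u-\beta-g_{u-1}(X_u)\big)\phi(X_u),\qquad g_u=\theta_u\cdot\phi.$$

Let $\Phi\theta=\theta\cdot\phi\in L^2(\mu)$, $\Sigma=\Phi^*\Phi$ and $T=\Phi\Phi^*$. Both $\Sigma$ and $T$ are block diagonal and positive semidefinite, with trace at most $1/2$. Taking expectations in the recursion gives

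$$h-Eg_u=(I-T)^uh, \tag{19}$$

$$E\theta_u=\big(I-(I-\Sigma)^u\big)\theta^*+\sum_{j<u}(I-\Sigma)^j\Phi^*e.$$

The operator applied to $e$ has squared norm at most $\sup_{\lambda>0}\lambda\min(u,1/\lambda)^2\le N$. On one block, $\int e^2d\mu\le CM^{-\gamma}/k\le C/M$. With (18), it follows that each block of $E\theta_u$ has bounded length. Hence $|Eg_u(x)|\le C$ for all $u\le N$ and all $x$.

Let $\zeta_u$ be the increment $\theta_u-\theta_{u-1}$ minus its conditional mean given the past. Then

$$\theta_u-E\theta_u=\sum_{v\le u}(I-\Sigma)^{u-v}\zeta_v,\qquad E\zeta_v\zeta_v^T\preceq\kappa\Sigma, \tag{20}$$

where

$$\kappa=\tfrac14+\max_{u\le N}\sup_xE\big(h(x)-g_u(x)\big)^2<\infty.$$

The $\zeta_v$ are uncorrelated, and $\sum_{j\ge0}\lambda(1-\lambda)^{2j}\le1$ for $0\le\lambda\le1/2$. Thus $\mathrm{Cov}(\theta_u)\preceq\kappa I$, and so $\mathrm{Var}\,g_u(x)\le\kappa/2$. This gives $\kappa\le C+\kappa/2$. Therefore

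$$\kappa\le C,\qquad\sup_{u\le N,\,x}Eg_u(x)^2\le C. \tag{21}$$

*Step 4: extrapolation.* Let $F$ be the polynomial of degree $J$ defined by

$$F(\cos^2\vartheta)=\frac{\sin((2J+1)\vartheta)}{(2J+1)\sin\vartheta}.$$

It satisfies $F(1)=1$ and $F(t)^2\le\min\{1,\,J^{-2}(1-t)^{-1}\}$ on $[0,1]$. The recurrence for Chebyshev polynomials of the second kind bounds the sum of its absolute coefficients by $(1+\sqrt2)^{2J}\le6^J$.

Define weights $\omega_u$ by

$$R(\lambda)=F\big((1-\lambda)^\tau\big)\,\frac1\tau\sum_{j=0}^{\tau-1}(1-\lambda)^j=\sum_{u=0}^{N-1}\omega_u(1-\lambda)^u.$$

Then $\sum_u\omega_u=1$ and $|\omega_u|\le W:=6^J/\tau$, where $1\le NW\le Cn^{2\delta}$. With $t=(1-\lambda)^\tau$, we have $R(\lambda)=F(t)(1-t)/(\tau\lambda)$ and $1-t\le\tau\lambda$. Hence

$$R(\lambda)^2\le1,\qquad\lambda R(\lambda)^2\le1/M\qquad(0\le\lambda\le1).$$

Put $\hat g=\sum_u\omega_ug_u$. By (19), $h-E\hat g=R(T)h$. By (17),

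$$\int(R(T)h)^2d\mu\le\frac{2|\theta^*|^2}M+2\int e^2d\mu\le Cb^2M^{-\gamma}. \tag{22}$$

By (20), $\hat g-E\hat g=\Phi\sum_vR_v(\Sigma)\zeta_v$, where

$$R_v(\lambda)=\sum_{u\ge v}\omega_u(1-\lambda)^{u-v},\qquad|R_v(\lambda)|\le W\min(N,1/\lambda).$$

The covariance operator $\mathcal C$ of $\hat g$ on $L^2(\mu)$ therefore satisfies

$$\mathcal C\preceq\kappa\sum_vT^2R_v(T)^2\preceq\kappa NW^2\min(NT,I)^2.$$

In particular,

$$\|\mathcal C\|_{\rm op}\le CNW^2,\qquad\operatorname{tr}\mathcal C\le CN^2W^2. \tag{23}$$

*Step 5: the estimator.* Build an independent copy $\hat g'$ of $\hat g$ from the third part. Let $\hat V$ be the average over the fourth part of

$$\big(Y-\beta-\hat g(X)\big)\big(Y-\beta-\hat g'(X)\big).$$

By (21), $\sup_xE\hat g(x)^2\le C(NW)^2$. By independence, each summand thus has second moment at most $C(NW)^4$.

Given $\hat g$ and $\hat g'$, the mean of $\hat V$ is

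$$bG(\beta)+\int(h-\hat g)(h-\hat g')\,d\mu.$$

The expectation of this integral is the left side of (22). Its variance is

$$2\langle R(T)h,\mathcal C R(T)h\rangle+\operatorname{tr}\mathcal C^2\le C(NW)^4/N,$$

by (23). Altogether, $\hat V$ has bias at most $Cb^2M^{-\gamma}$ and standard deviation at most $Cn^{4\delta-1/2}=Cn^{-\gamma'}$. Clipping to $[0,1]$ does not increase its error. □

### C.2 Integration over the Mixture Parameter

Take $q=\lceil s\rceil-1$ and $d'=d$. We construct an estimator $\hat G$ with

$$\|\hat G(\beta)-G(\beta)\|\le Cb^{1/16}\varepsilon_n. \tag{24}$$

Use the constant 1 if $b<n^{-2}$. Otherwise use $\bar G_m(\beta)$ with $m=\lceil b^{1/4}n\rceil$. By (5), (14) and (15), the error is at most

$$Cb^{1/8}\big(n^{-1/2}+n^{-2s/d}\big).$$

This proves (24) if $s\ge d/4$, and also if $s<d/4$ and $b\le(\ln n)^{-16}$. In the remaining case, use instead $\hat V/b$ from Lemma 4. Its error is at most $Cb(n\ln n)^{-2s/d}+Cn^{-\gamma'}(\ln n)^{16}$, which again gives (24).

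Insert $\hat G$ into (4). The density of every $\pi_\alpha$ is at most $1/b$, and so is $1/\beta$. Thus both $\sup_\alpha|\hat I_\alpha-I_\alpha|$ and $|\hat D_1-D_1|$ are bounded by

$$\int_0^1|\hat G-G|\,\frac{d\beta}{b}.$$

By (24) and Minkowski's inequality, this integral has norm at most $C\varepsilon_n$. Finally, clip $\hat I_\alpha$ to $[e^{-L},1]$, where the logarithm is Lipschitz. The bounds for $D_\alpha$ and $D_*$ follow. □

## Appendix D

Here we establish the lower bounds in Propositions 4 and 5.

Suppose $r=1+u$ with $|u|\le\epsilon\le1/2$. Since $\int u\,dP_0=0$, Taylor expansion gives

$$\Psi=\kappa_\Psi\,(1+O(\epsilon))\int u^2dP_0. \tag{25}$$

Here $\kappa_\Psi=\alpha/2$ for $D_\alpha$, $0<\alpha\le1$. The expansion is uniform in $\alpha$, so $\kappa_\Psi=1/8$ for $D_*$.

Fix a nonzero smooth function $\psi$ with compact support in $(0,1)^d$, such that $|\psi|\le1$ and $\int\psi=0$.

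### D.1 The Parametric Term

Let $P_0$ be uniform and let $r=1+t\psi$. For small $t$ the pair belongs to $\mathcal F(s,L)$. Since $I_\alpha$ is concave in $t$, each of our functionals is convex in $t$. It vanishes at $t=0$ and is positive at a small fixed $t_0>0$.

Its values at $t_0$ and $t_0+n^{-1/2}$ therefore differ by at least $cn^{-1/2}$. The KL divergence between the two laws of the data stays bounded. Le Cam's two-point argument gives the lower bound $cn^{-1/2}$.

### D.2 The Nonparametric Term

We construct two priors under which the ratio is perturbed on cells of different masses. A cell reveals nothing about the perturbation unless it contains at least two observations, whereas the divergence is linear in the mass of the cell.

*Step 1: the family.* Divide $[0,1]^d$ into $k$ equal cubes, and let $\psi_j$ be $\psi$ transplanted to the $j$-th cube. For $w_j>0$ and $t_j\in\{0,\pm1\}$, define on that cube

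$$\tilde f_0=w_j,\qquad\tilde f_1=w_j(1+\epsilon t_j\psi_j),\qquad\epsilon=c_0k^{-s/d}.$$

Both functions have integral $\bar w=k^{-1}\sum_jw_j$. If $c_0$ is small, the densities $f_i=\tilde f_i/\bar w$ form a pair in $\mathcal F(s,L)$. By (25),

$$\Psi=c_1\epsilon^2\left(\frac{\sum_jw_jt_j^2}{\sum_jw_j}+O(\epsilon)\right),\qquad c_1=\kappa_\Psi\int\psi^2. \tag{26}$$

*Step 2: the priors.* Let $\rho>1$ and $J\ge2$. Let $x_0<\dots<x_J$ be the extremal points of the Chebyshev polynomial $T_J$, transplanted to $[1,\rho]$. Lagrange interpolation gives numbers $a_i$, of alternating sign, such that

$$p(0)=\sum_ia_ip(x_i)\qquad\text{whenever }\deg p\le J.$$

Applying this to the transplanted Chebyshev polynomial shows that

$$\Gamma:=\sum_i|a_i|=T_J\Big(\frac{\rho+1}{\rho-1}\Big)\le\Big(\frac{\sqrt\rho+1}{\sqrt\rho-1}\Big)^J.$$

Put $S=\sum_i|a_i|/x_i\le\Gamma$. Draw $i$ with probability $|a_i|/(Sx_i)$, and set $w=x_iS/\Gamma$. Then $Ew=1$ and $w\le\rho$.

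Under the prior $+$, let $t$ be a fair sign if $a_i>0$, and zero otherwise. Under the prior $-$, let $t$ be a fair sign if $a_i<0$, and zero otherwise. The law of $w$ is the same under both priors, and

$$E_+[w^jt^2]-E_-[w^jt^2]=\frac{S^{j-1}}{\Gamma^j}\sum_ia_ix_i^{j-1}=\begin{cases}1/\Gamma,&j=1,\\0,&2\le j\le J+1.\end{cases} \tag{27}$$

Take the $(w_j,t_j)$ to be independent copies of $(w,t)$. Since $Ew^2\le\rho$, Chebyshev's inequality and (26) give, when $\rho/k\to0$,

$$\Psi=c_1\epsilon^2\big(E_\pm[wt^2]+O_P(\sqrt{\rho/k})+O(\epsilon)\big). \tag{28}$$

*Step 3: indistinguishability.* Suppose we observe independent Poisson processes with intensities $4n\tilde f_0$ and $4n\tilde f_1$. The total count in a cube is Poisson with mean $\lambda w$, where $\lambda=8n/k$. Given this count, the labeled points in the cube are i.i.d. from a law $\Pi_t$. This law is affine in $t$ and does not depend on $w$.

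On the event that the count is $i$, the laws induced by the two priors differ by

$$(E_+-E_-)\Big[e^{-\lambda w}\frac{(\lambda w)^i}{i!}\,t^2\Big]\cdot\Big(\tfrac12\Pi_1^{\otimes i}+\tfrac12\Pi_{-1}^{\otimes i}-\Pi_0^{\otimes i}\Big).$$

The second factor vanishes for $i\le1$. For $i\ge2$, expand the exponential in the first factor. By (27), all powers of $w$ up to $J+1$ cancel. Summing over $i$ and over the independent cubes bounds the total variation distance by

$$k\sum_{j>J+1}\frac{(2\lambda\rho)^j}{j!}\le2k\Big(\frac{16e\rho n}{kJ}\Big)^J, \tag{29}$$

provided the quantity in parentheses is at most $1/2$.

*Step 4: choice of parameters.*

- For Proposition 4, take $J=\lceil2\ln n\rceil$ and $\rho=J^2$. Let $k$ be the least $d$-th power of an integer with $k\ge16e^2nJ$. Then $\Gamma\le9$ and $k\asymp n\ln n$.
- For Proposition 5, take $J=\lceil\sqrt{\ln n}\rceil$ and $\rho=3/2$. Let $k$ be the least $d$-th power with $k\ge24n\,e^{2J+1}$. Then $\Gamma\le10^J$. Also $f_0\in[2/3,3/2]$, so both densities take values in $[1/2,2]$ for large $n$.

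In both cases (29) is at most $2kn^{-2}\to0$, and the error terms in (28) are $o_P(1/\Gamma)$. Under the two priors, $\Psi$ thus concentrates at two values separated by $c_1\epsilon^2/\Gamma$.

With probability tending to one, each Poisson process has at least $n$ points. Given the parameters, $n$ points selected at random from each process are then samples from $f_0$ and $f_1$.

Suppose an estimator had root mean square error at most $c_1\epsilon^2/(12\Gamma)$ throughout the family. Compare it with the midpoint of the two values. By Chebyshev's inequality, this test identifies the prior with error probability at most $1/9+o(1)$ under each. That contradicts (29).

The minimax error is therefore at least $ck^{-2s/d}/\Gamma$. The first choice of parameters gives $c(n\ln n)^{-2s/d}$, which together with Section D.1 completes the proof of Proposition 4. The second choice gives Proposition 5. □
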